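\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\overline{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Spatial extreme values under limited independence:\\ exact thresholds and sharp error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial extreme value process studied by Garc\'ia Trillos, Murray and Sanz-Alonso is specified by two properties: its minima over closed sets are exponential, and its minima over disjoint closed sets are independent. We add a bounded latency $g$ and ask what remains of the law of the first $k$ argmins when independence is required of only $m$ sets at a time. If $g$ has $r$ essential values, this law is determined if and only if $m\ge k+r$, except that the threshold is $k+r-1$ when $k=2$, or when $r=1$ and $k$ is even. If $g$ has infinitely many essential values, no finite $m$ suffices. We bound the worst total variation error from both sides in terms of a Krein string whose mass distribution is the law of $g$. For fixed $k$ and nonconstant Lipschitz $g$, the error is $((c+o(1))/m^2)^m$ as $m\to\infty$, with an explicit constant $c>0$. For fixed $m$, it tends to one as $k\to\infty$.
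\end{abstract}

\section{Introduction}

Extreme value theory describes the smallest of many random quantities. Its spatial version also asks where the smallest values are attained. Garc\'ia Trillos, Murray and Sanz-Alonso \cite{GMS} approached this question through a model of $N$ servers placed in a bounded domain $D\subset\R^d$. The server at $x_i$ answers a request at time
\begin{equation}\label{eq:servers}
f_N(x_i)=\frac{N}{\lambda(x_i)}\,\xi_i+g(x_i),
\end{equation}
where $\lambda$ is a processing speed, $g$ is a latency, and the $\xi_i$ are independent unit exponentials. For large $N$, and with the density of servers absorbed into $\lambda$, the processing times are replaced by a random lower semi-continuous function $W_\lambda$. Its minima over closed sets are exponential, and its minima over disjoint closed sets are independent. It is shown in \cite{GMS} that these two properties determine the law of $W_\lambda$, and integral formulas are derived for the first $k$ argmins of $W_\lambda+g$.

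The first property is already very strong: it forces the locations that finish processing by any given time to form a Poisson process. One might therefore hope that the second property is redundant, or that pairwise independence is enough. This paper determines how far it can be weakened.

Our first contribution is the exact order of independence needed to determine the law of the first $k$ argmins, for every bounded latency. This order is finite only if the latency has finitely many essential values. The second is a two-sided estimate of the error when the order is too low. It rests on a Bonferroni inequality adapted to thresholds and on a determinantal construction that nearly attains it, and it leads to the exact exponential rate for nonconstant Lipschitz latencies. The third is an example, for every finite order, in which the whole sequence of argmins has a law singular to the one given by $W_\lambda$.

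The results are stated in Subsection \ref{ssec:main}. Earlier work is discussed in Subsection \ref{ssec:related}, some consequences in Subsection \ref{ssec:appl}, and the plan of the paper in Subsection \ref{ssec:outline}.

\subsection{Main results}\label{ssec:main}

Throughout, $D\subset\R^d$ is a bounded domain, $\lambda:\D\to(0,\infty)$ is continuous, and $\Ss(\D)$ is the space of lower semi-continuous functions $\D\to\R\cup\{\infty\}$. We write $\lambda(B)=\int_B\lambda(x)\,dx$ and $\lb=\lambda(\D)$. An exponential variable of rate zero equals $+\infty$.

\begin{defn}\label{def:order}
Let $m\ge1$. A random element $W$ of $\Ss(\D)$ is a \emph{process of order $m$} if:
\begin{enumerate}
\item For each closed $C\subset\D$, the variable $\min_C W$ is exponential with rate $\lambda(C)$.
\item The minima of $W$ over any $m$ or fewer disjoint closed sets are independent.
\end{enumerate}
\end{defn}

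By \cite[Definition 1.1]{GMS}, $W_\lambda$ is the process that has every order.

Fix $L>0$ and a Borel latency $g:\D\to[0,L]$. Every bounded latency has this form after adding a constant. Let $\nu$ be the finite measure
\[
\nu(\cdot)=\lambda(\{x\in\D: g(x)\in\cdot\,\}).
\]
The points of its support are the \emph{essential values} of $g$.

The sublevel sets of a process of order $m$ are finite, so the finite values of $W+g$ can be listed in increasing order. We denote their locations, the argmins, by $X^{(1)},X^{(2)},\dots$ Ties have probability zero if $m\ge2$ (Lemma \ref{lem:discrete}). For $m=1$ we consider only processes without ties. The worst error is
\[
\Delta_{m,k}=\sup_{W\text{ of order }m}\ \sup_{\mathcal A\subset\D^k}
\Big|\Prob\big((X^{(1)},\dots,X^{(k)})\in\mathcal A\big)-\Prob_0\big((X^{(1)},\dots,X^{(k)})\in\mathcal A\big)\Big|,
\]
where $\mathcal A$ is Borel and $\Prob_0$ refers to $W_\lambda$. Our first result says when it vanishes.

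\begin{thm}\label{thm:threshold}
Suppose that $g$ has exactly $r<\infty$ essential values. Then $\Delta_{m,k}=0$ if and only if
\[
m\ \ge\ m^*(k,r):=\begin{cases}k+r-1,&\text{if }k=2,\text{ or if }r=1\text{ and }k\text{ is even},\\ k+r,&\text{otherwise.}\end{cases}
\]
If $g$ has infinitely many essential values, then $\Delta_{m,k}>0$ for all $m,k\ge1$.
\end{thm}

Thus, without latency, order $m$ determines the law of exactly the first $2\lfloor m/2\rfloor$ argmins. With a nonconstant continuous latency, no finite order determines even the law of the first one.

Our second result measures the error. For $n\ge1$ let
\begin{equation}\label{eq:cn}
c_n(\nu)=\int_{u_1<\dots<u_n}\ \prod_{i=2}^n(u_i-u_{i-1})\ \nu(du_1)\cdots\nu(du_n).
\end{equation}
Up to a bounded factor, these are the Fredholm coefficients of the vibrating string with mass distribution $\nu$; see Subsection \ref{ssec:krein}.

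\begin{thm}\label{thm:rate}
Let $\kappa=\lb L$. For all $m,k\ge1$,
\begin{equation}\label{eq:lower}
\Delta_{m,k}\ \ge\ \frac{\kappa e^{-5\kappa}}{4(m+1)}\,L\,c_{m+1}(\nu).
\end{equation}
If $m\ge k+2$, then also
\begin{equation}\label{eq:upper}
\Delta_{m,k}\ \le\ \frac{e^{\kappa}}{2}\,L\,c_{m-k-1}(\nu).
\end{equation}
\end{thm}

The two bounds have different indices, so they do not determine $\Delta_{m,k}$ up to a constant factor. They do give the following exact limit.

\begin{cor}\label{cor:constant}
Let $\nu'$ be the density of the absolutely continuous part of $\nu$. For every fixed $k$,
\[
\lim_{m\to\infty}m^2\,\Delta_{m,k}^{1/m}=\frac{e^2}{4}\Big(\int_0^L\sqrt{\nu'(u)}\,du\Big)^2 .
\]
The limit is positive if $g$ is Lipschitz and nonconstant.
\end{cor}

The error is therefore very small when $k$ is fixed and $m$ is large. In the opposite regime it is as large as possible, even without latency.

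\begin{thm}\label{thm:singular}
For every $m$ and every bounded Borel $g$, there is a process of order $m$ for which the law of $(X^{(i)})_{i\ge1}$ is singular to its law under $\Prob_0$. In particular, $\Delta_{m,k}\to1$ as $k\to\infty$.
\end{thm}

\subsection{Related work}\label{ssec:related}

Random semi-continuous functions and sup-measures were developed by Vervaat \cite{Ver}, and their optimizers were studied by Resnick and Roy \cite{RR}. That literature mostly assumes full independence over disjoint sets, or max-stability. For max-stable vectors, pairwise independence implies mutual independence \cite[Chapter 5]{Res}, so the present question does not arise. Molchanov and Strokorb \cite{MS} explain that the laws of suprema over single sets do not in general determine a max-stable sup-measure. The finite-dimensional form of Property 1 goes back to Esary and Marshall \cite{EM}, who studied vectors whose minima over all subsets are exponential.

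For point processes, R\'enyi's theorem identifies the Poisson process from its avoidance probabilities. In the other direction, Shepp, Moran, Sz\'asz and Oakes constructed non-Poisson processes on the line whose counts on one interval, or on a bounded number of contiguous intervals, are those of a Poisson process; see \cite[Section 2.3]{DV}. We borrow from such examples the device of changing the law of the points in a window given their number. Our constraints are stronger, since they involve arbitrary spatial sets, and our perturbations must also be large enough to match an upper bound.

The closest quantitative results come from min-wise hashing, where the individual variables are $m$-wise independent and there is no latency. Indyk \cite{Ind} proved that the error in the law of the argmin is exponentially small in $m$. P\u{a}tra\c{s}cu and Thorup \cite{PT} showed that this cannot be improved. For the first $k$ argmins, see Wang \cite{Wan} and Chen, Huang, Li and Wang \cite{CHLW}. Definition \ref{def:order} asks for independence of minima over \emph{groups}, and the answer is different: without latency, order two already gives the exact law of the argmin.

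As in those papers, we prove the upper bound by conditioning on the winners and truncating an inclusion--exclusion formula. For a bounded threshold, the ordinary Bonferroni inequalities leave a remainder of size $C^m/m!$. Lemma \ref{lem:bonf} leaves one of size $C^m/(2m)!$. Removing terms from inclusion--exclusion while keeping its inequalities is a known idea; see Naiman and Wynn \cite{NW}. We have not found this particular inequality, or the theorems above, in the literature.

\subsubsection{Analogue with the Cram\'er--Wold device}

In \cite{GMS}, as in the extremal integration theory of Stoev and Taqqu \cite{ST}, the quantity $\min(W+g)$ plays the part of a stochastic integral of $g$. The laws of the integrals of all simple integrands determine the law of $W$. By Lemma \ref{lem:void}, a process has order $m$ exactly when these laws are correct for integrands that take at most $m$ finite values, the value $+\infty$ being allowed. Our results show how much is lost by stopping at $m$ values.

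\subsection{Applications and extensions}\label{ssec:appl}

\subsubsection{Checking the model}

Suppose that one records which locations have finished processing by each of $m$ fixed deadlines. These data cannot distinguish a process of order $m$ from $W_\lambda$ (Remark \ref{rem:deadlines}). Theorem \ref{thm:threshold} says when such checks justify using the law of the argmins of $W_\lambda+g$ as a likelihood, as proposed in \cite{GMS}. Theorem \ref{thm:rate} bounds the error when they do not.

\subsubsection{Finitely many servers}

Proposition \ref{prop:vector} is a version of \eqref{eq:upper} for the model \eqref{eq:servers} with dependent exponential processing times. In Section \ref{sec:example} we show that convergence to the argmins of $W_\lambda+g$ can fail if independence is replaced by independence of the minima over any $m$ disjoint groups of servers, for any fixed $m$.

\subsubsection{Minimum values and Fr\'echet noise}

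Proposition \ref{prop:values} bounds the worst error in $\Prob(W>h)$ from both sides, for bounded $h\ge0$. The choice $h=(\tau-g)_+$ covers the law of $\min(W+g)$. If $M=W^{-1/\alpha}$ is the associated $\alpha$-Fr\'echet noise and $f\ge0$ is bounded, the choice $h=(f/t)^\alpha$ covers the law of the extremal integral $\sup fM$ of \cite{ST}.

\subsection{Outline}\label{ssec:outline}

Section \ref{sec:prelim} reduces the upper bounds to a problem about finite vectors, and gives a recipe for constructing processes of order $m$. Section \ref{sec:proofs} proves the main results. Section \ref{sec:example} contains explicit computations on the unit interval.

\section{Preliminaries}\label{sec:prelim}

\subsection{Processes and vectors of order $m$}

We write $\{W>h\}$ for the event that $W(x)>h(x)$ at every $x\in\D$.

\begin{lem}\label{lem:void}
Let $W$ be a random element of $\Ss(\D)$.
\begin{enumerate}
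\item[(i)] If Property 1 holds, then for each $t>0$ the set $\{x:W(x)\le t\}$ is a Poisson process with intensity $t\lambda(x)\,dx$. In particular it is finite, and $W>0$ almost surely.
\item[(ii)] $W$ has order $m$ if and only if
\begin{equation}\label{eq:void}
\Prob(W>h)=\exp\Big(-\int_{\D}h(x)\lambda(x)\,dx\Big)
\end{equation}
for every Borel $h:\D\to[0,\infty)$ that takes at most $m$ nonzero values.
\end{enumerate}
\end{lem}

\begin{proof}
The set in (i) is closed, and it avoids a closed set $C$ with probability $e^{-t\lambda(C)}$. These probabilities determine the law of a random closed subset of a compact metric space \cite[Chapter 1]{Mol}. This proves (i).

Properties 1 and 2 together are equivalent to \eqref{eq:void} for $h=\sum_{i\le m}t_i\one_{C_i}$ with disjoint closed sets $C_i$. Let $h=\sum_{i\le m}t_i\one_{B_i}$ with disjoint Borel sets $B_i$, and choose closed $C_i\subset B_i$. By (i), replacing $B_i$ by $C_i$ changes each side of \eqref{eq:void} by at most $\sum_it_i\lambda(B_i\setminus C_i)$. This can be made arbitrarily small.
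\end{proof}

\begin{rem}\label{rem:deadlines}
The joint avoidance probabilities of the sublevel sets at $t_1,\dots,t_m$ have the form $\Prob(W>\max_it_i\one_{C_i})$. Hence the joint law of these $m$ sets is the same for all processes of order $m$.
\end{rem}

A random vector $E=(E_1,\dots,E_N)$ with rates $\lambda_1,\dots,\lambda_N>0$ has \emph{order $m$} if
\[
\Prob(E_b>t_b\text{ for all }b)=\exp\Big(-\sum_b\lambda_bt_b\Big)
\]
for every $t\in[0,\infty)^N$ with at most $m$ distinct nonzero entries. For vectors, $\Prob_0$ and $\Ex_0$ refer to independent exponentials with the same rates. A \emph{box with $j$ levels} is an event $\{\alpha_b<E_b\le\beta_b\text{ for all }b\}$ in which the endpoints take at most $j$ values other than $0$ and $\infty$.

\begin{lem}\label{lem:cond}
Let $E$ have order $m$.
\begin{enumerate}
\item[(i)] A box with $m$ levels has the same probability under $\Prob$ and $\Prob_0$.
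\item[(ii)] Let $J$ be a set of $j<m$ indices. The coordinates of $E_J$ are independent exponentials. For almost every $s$, the conditional law of the other coordinates given $E_J=s$ has order $m-j$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), expand the product of the factors $\one\{E_b>\alpha_b\}-\one\{E_b>\beta_b\}$.

For (ii), let $t$ be indexed by $J^c$ and have at most $m-j$ distinct nonzero entries. For every $s$,
\[
\Prob(E_J>s,\ E_{J^c}>t)=e^{-\sum_{b\in J}\lambda_bs_b}\,e^{-\sum_{b\notin J}\lambda_bt_b},
\]
with inequalities understood coordinatewise. So the event $\{E_{J^c}>t\}$ is independent of $E_J$. Outside one null set of $s$, this gives the required conditional probability for all rational $t$. The general case follows by approximating the nonzero levels from above.
\end{proof}

We now discretize. Let $\mathcal P_l$ be the finite partition of $\D$ generated by the half-open dyadic cubes of side $2^{-l}$ and the sets $\{j2^{-l}\le g<(j+1)2^{-l}\}$. Almost surely $W=\infty$ on all cells of measure zero, and we ignore them. For each other cell $B$ let $E_B=\min_BW$, and let $g_B$ be the value of $g$ at some point of $B$.

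By Lemma \ref{lem:void}, $(E_B)$ is a vector of order $m$ with rates $\lambda(B)$. Also $\max_B\lambda(B)\to0$, and $\nu_l:=\sum_B\lambda(B)\delta_{g_B}$ converges weakly to $\nu$. Let $\delta_l$ be the total variation distance between the laws, under $\Prob$ and $\Prob_0$, of the first $k$ cells ranked by $E_B+g_B$.

\begin{lem}\label{lem:discrete}
Let $W$ have order $m\ge2$. Almost surely the finite values of $W+g$ are distinct. The total variation distance between the laws of $(X^{(1)},\dots,X^{(k)})$ under $\Prob$ and $\Prob_0$ is at most $\liminf_l\delta_l$.
\end{lem}

\begin{proof}
Fix $T>0$. For large $l$, the finitely many points of $\{W\le T\}$ lie in different cells. If two of them tie, then for all large $l$ there are cells $B\ne B'$ with
\[
E_B\le T,\qquad |E_B+g_B-E_{B'}-g_{B'}|\le2^{1-l}.
\]
By pairwise independence, this has probability at most $2^{2-l}T\lb^2$. So there are no ties.

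Now let $T$ exceed the $(k+1)$-th smallest value of $W+g$. If a cell contains a point $x$ of $\{W\le T\}$, then for large $l$ the number $E_B+g_B$ is within $2^{-l}$ of $W(x)+g(x)$. For every other cell it exceeds $T$. Hence, almost surely, for all large $l$ the first $k$ cells are those containing $X^{(1)},\dots,X^{(k)}$, in that order.

This proves the bound for each event that is a union of products of cells of some fixed $\mathcal P_{l_0}$. These events form an algebra that generates the Borel sets of $\D^k$, and the bound extends to all of them.
\end{proof}

\subsection{Perturbations of $W_\lambda$}

Under $\Prob_0$, let $\Pi$ be a Poisson process on $\D\times(0,\infty)$ with intensity $\lambda(x)\,dx\,ds$. Set $W(x)=s$ if $(x,s)\in\Pi$, and $W(x)=\infty$ if there is no such $s$. This process satisfies \eqref{eq:void} for every $h$, so it is $W_\lambda$. We call $s$ the \emph{time} of the point $(x,s)$, and $s+g(x)$ its \emph{value}.

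Fix $T>0$ and $n\ge1$. Let $\mathcal X\subset\D^n$ be a Borel set containing at most one ordering of any $n$ distinct points, and let $\sigma:\mathcal X\times(0,T]^n\to[-1,1]$ be Borel. If the points of $\Pi$ in the window $\D\times(0,T]$ are exactly $(x_1,s_1),\dots,(x_n,s_n)$ with $x\in\mathcal X$, put $\Phi=\sigma(x,s)$. Otherwise put $\Phi=0$. For every bounded function $F$ of the points in the window,
\begin{equation}\label{eq:janossy}
\Ex_0[\Phi F]=e^{-\lb T}\int_{\mathcal X}\int_{(0,T]^n}\sigma(x,s)F(x,s)\,ds\ \prod_i\lambda(x_i)\,dx_i .
\end{equation}

\begin{lem}\label{lem:perturb}
Suppose that
\[
\hat\sigma(x,t):=\int_{(0,T]^n}\sigma(x,s)\prod_i\one\{s_i>t_i\}\,ds=0
\]
whenever $x\in\mathcal X$ and $t\in[0,T]^n$ has at most $m$ distinct nonzero entries. Then $d\Prob=(1+\Phi)\,d\Prob_0$ is a probability measure. Under $\Prob$, the process $W$ has order $m$ and $W+g$ has no ties.
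\end{lem}

\begin{proof}
We have $|\Phi|\le1$, and the case $t=0$ gives $\Ex_0\Phi=0$. Let $h$ take at most $m$ nonzero values. The indicator of $\{W>h\}$ is a product of two factors, one depending on the points in the window and one on the remaining points. The second is independent of the first and of $\Phi$. The first is orthogonal to $\Phi$, by \eqref{eq:janossy} and the hypothesis with $t_i=\min\{h(x_i),T\}$. Hence \eqref{eq:void} holds under $\Prob$. There are no ties because $\Prob\ll\Prob_0$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

Let $E$ be a vector of order $m\ge2$, with latencies $g_1,\dots,g_N\in[0,L]$. For distinct indices $b=(b_1,\dots,b_k)$, let $p(b)$ be the probability that these are the first $k$ indices, in order, when ranked by $E_c+g_c$. Let $p_0(b)$ be the same probability under $\Prob_0$. If $m>k$, Lemma \ref{lem:cond} gives
\begin{equation}\label{eq:pb}
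p(b)=\int_{S_b}\Prob\big(E_c>(\tau-g_c)_+\text{ for all }c\notin b\ \big|\ E_b=s\big)\prod_{i=1}^k\lambda_{b_i}e^{-\lambda_{b_i}s_i}\,ds,
\end{equation}
where $S_b=\{s\in(0,\infty)^k: s_1+g_{b_1}<\dots<s_k+g_{b_k}\}$ and $\tau=s_k+g_{b_k}$.

\subsection{Proof of Theorem \ref{thm:threshold}}

If $\nu$ has infinite support, then $c_n(\nu)>0$ for every $n$. The last assertion of the theorem therefore follows from \eqref{eq:lower}, which is proved in the next subsection.

Suppose that $g$ has essential values $u_1,\dots,u_r$. By Lemma \ref{lem:void}(i), we may change $g$ on a null set and assume that it takes no other values.

\medskip\noindent\textbf{Step 1: Order $m^*$ is sufficient.} Since $m^*\ge2$, by Lemma \ref{lem:discrete} it is enough to show that $p=p_0$ for vectors whose latencies take at most $r$ values. We apply Lemma \ref{lem:cond} in three ways. Ties have probability zero, so strict and weak inequalities may be interchanged.

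If $m\ge k+r$, the event in \eqref{eq:pb} is a box with $r$ levels and the conditional law has order $m-k\ge r$. Hence $p=p_0$.

If $k=2$ and $m\ge r+1$, condition only on $E_{b_2}=s$, and put $\tau=s+g_{b_2}$. The remaining event says that $E_{b_1}\le(\tau-g_{b_1})_+$ and that $E_c>(\tau-g_c)_+$ for $c\notin b$. This is a box with $r$ levels, and the conditional law has order $m-1\ge r$.

If $r=1$, $k$ is even and $m\ge k$, condition on $E_{b_i}=s_i$ for even $i$, and put $s_0=0$. The remaining event says that $s_{i-1}<E_{b_i}\le s_{i+1}$ for odd $i$, and that $E_c>s_k$ for $c\notin b$. This is a box with $k/2$ levels, and the conditional law has order $m-k/2\ge k/2$.

\medskip\noindent\textbf{Step 2: Building blocks.} Choose $\varepsilon\in(0,1/2)$ such that $2\varepsilon<|u_a-u_{a'}|$ for $a\ne a'$. Let $\chi\ge0$ be a nonzero smooth function supported in $(-\varepsilon,\varepsilon)$. For $q\ge2$ put
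\[
\Psi_q(v_1,\dots,v_q)=(v_2-v_1)\prod_{i=1}^q\chi(v_i).
\]
In each of the following integrals, integrate out all variables but one. What remains is a first derivative of $\Psi_q$ on the diagonal, and we obtain
\begin{equation}\label{eq:blocks}
\begin{gathered}
\int_{v_1<v_2}\partial_1\partial_2\Psi_2=\int\chi^2,\qquad
\int_{v_1<v_2<v_3}\partial_1\partial_2\partial_3\Psi_3=-\int\chi^3,\\
\int_{v_1<\min(v_2,\dots,v_q)}\partial_1\cdots\partial_q\Psi_q=(-1)^q\int\chi^q .
\end{gathered}
\end{equation}
None of these numbers is zero.

\medskip\noindent\textbf{Step 3: Order $m^*-1$ is not sufficient.} The error $\Delta_{m,k}$ is nonincreasing in $m$ and nondecreasing in $k$. In both exceptional cases of the theorem, $m^*(k,r)=m^*(k-1,r)=(k-1)+r$. So we need only treat the case $m^*(k,r)=k+r$. Then either $k$ is odd, or $k\ge4$ is even and $r\ge2$.

Let $n=k+r$. Split $\{1,\dots,n\}$ into consecutive blocks as follows. The last block is $\{k,\dots,k+r\}$. The first $k-1$ indices are split into pairs, with one triple if $k$ is even. Within each block, assign the latencies $u_1,u_1,u_2,u_3,\dots$ in this order. This is possible because no block has more than $r+1$ elements.

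Choose disjoint sets $A_1,\dots,A_n$ of positive measure such that $g$ is constant on $A_i$, with the value assigned to $i$. Let $\mathcal X=A_1\times\dots\times A_n$, and write $v_i=s_i+g(x_i)$. If there are $J$ blocks, put $w_j=j(L+1)$ and $T=w_J+1$. Define
\[
\psi(s)=\prod_{j=1}^J\Psi_{q_j}\big((v_i-w_j)_{i\in\text{block }j}\big),\qquad \sigma=\eta\,\partial_1\cdots\partial_n\psi,
\]
where $q_j$ is the size of block $j$ and $\eta>0$ is so small that $|\sigma|\le1$. The function $\psi$ has compact support in $(0,T)^n$, so $\hat\sigma(x,t)=(-1)^n\eta\,\psi(t)$.

Suppose that $\psi(t)\ne0$. Each $t_i$ is then within $\varepsilon$ of $w_j-g(x_i)$, where $j$ is the block of $i$. So the $t_i$ are positive, and they differ between blocks and between latencies. The first two times in a block also differ, because of the factor $v_2-v_1$. Thus $t$ has $n$ distinct nonzero entries, and Lemma \ref{lem:perturb} gives a process of order $n-1$.

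When $\Phi\ne0$, the points in the window have values below $T$, and all other points have values above $T$. The event $\{X^{(i)}\in A_i\text{ for }i\le k\}$ is then
\[
v_1<\dots<v_k<\min_{i>k}v_i .
\]
The inequalities between different blocks hold automatically. By \eqref{eq:janossy}, the probability of this event changes by $\eta e^{-\lb T}\prod_i\lambda(A_i)$ times a product of integrals from \eqref{eq:blocks}. Hence $\Delta_{k+r-1,k}>0$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

We begin with a Bonferroni inequality whose $j$-th term uses only $j$ levels beyond a base level, although it constrains all coordinates.

\begin{lem}\label{lem:bonf}
Let $n\ge1$ and $0\le h_0\le h_1\le\dots\le h_N$. Let $E$ have order $n+1$; if $h_0=0$, order $n$ is enough. Then
\[
\Big|\Prob(E_b>h_b\text{ for all }b)-e^{-\sum_b\lambda_bh_b}\Big|
\le e^{-h_0\sum_b\lambda_b}\sum_{0=a_0<a_1<\dots<a_n\le N}\ \prod_{i=1}^n\lambda_{a_i}(h_{a_i}-h_{a_{i-1}}).
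\]
\end{lem}

\begin{proof}
For $0\le a\le N$ and $b>a$, define
\begin{gather*}
U_a=\one\{E_c>h_a\text{ for all }c>a\},\qquad V_a=\one\{E_c>h_c\text{ for all }c>a\},\\
G_{ab}=\one\{E_c>h_a\text{ for }a<c<b,\ \ h_a<E_b\le h_b\}.
\end{gather*}
Clearly $V_a\le U_a$. Moreover, $G_{ab}V_b=1$ if and only if $U_a=1$ and $b$ is the largest index with $E_b\le h_b$. Therefore
\begin{equation}\label{eq:recursion}
V_a=U_a-\sum_{b>a}G_{ab}V_b .
\end{equation}
Put
\[
Y_j=\sum_{0<a_1<\dots<a_j}G_{0a_1}G_{a_1a_2}\cdots G_{a_{j-1}a_j}U_{a_j},\qquad Y_0=U_0,
\]
and define $R_j$ in the same way with $V_{a_j}$ in place of $U_{a_j}$. Iterating \eqref{eq:recursion} gives
\[
V_0=\sum_{j=0}^{n-1}(-1)^jY_j+(-1)^nR_n,\qquad 0\le R_n\le Y_n .
\]
Each summand of $Y_j$ is the indicator of a box with the levels $h_0,h_{a_1},\dots,h_{a_j}$. Hence $\Ex Y_j=\Ex_0Y_j$ for $j\le n$. Both $\Ex R_n$ and $\Ex_0R_n$ thus lie in $[0,\Ex_0Y_n]$, and
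\[
|\Ex V_0-\Ex_0V_0|=|\Ex R_n-\Ex_0R_n|\le\Ex_0Y_n .
\]
To bound $\Ex_0Y_n$, use independence together with
\[
\Prob_0(E_c>h_a)\le e^{-\lambda_ch_0},\qquad \Prob_0(h_a<E_b\le h_b)\le e^{-\lambda_bh_0}\lambda_b(h_b-h_a).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:vector}
Let $E$ have order $m\ge k+2$, with latencies $g_b\in[0,L]$. Put $\Lambda=\sum_b\lambda_b$ and $\Lambda'=\Lambda-k\max_b\lambda_b$, and assume that $\Lambda'>0$. Then
\[
\frac12\sum_b|p(b)-p_0(b)|\le\frac12\Big(\frac{\Lambda}{\Lambda'}\Big)^ke^{\Lambda L}\,L\ c_{m-k-1}\Big(\sum_c\lambda_c\delta_{g_c}\Big).
\]
\end{prop}

\begin{proof}
Let $n=m-k-1$, and write $c_n$ for the coefficient on the right. The conditional law in \eqref{eq:pb} has order $n+1$. List the indices $c\notin b$ by decreasing latency, and apply Lemma \ref{lem:bonf} with $h_c=(\tau-g_c)_+$ and $h_0=(\tau-L)_+$.

In each product, $h_{a_1}-h_0\le L$, and $h_{a_i}-h_{a_{i-1}}\le g_{a_{i-1}}-g_{a_i}$ for $i\ge2$. So the conditional probability differs from its value under $\Prob_0$ by at most $e^{-\Lambda'(\tau-L)}Lc_n$.

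The variables $s_i+g_{b_i}$ in \eqref{eq:pb} are positive and increasing, and the last one is $\tau$. Hence
\[
|p(b)-p_0(b)|\le Lc_n\prod_i\lambda_{b_i}\int_0^\infty\frac{\tau^{k-1}}{(k-1)!}\,e^{-\Lambda'(\tau-L)}\,d\tau
=Lc_n\,\frac{e^{\Lambda'L}}{(\Lambda')^k}\prod_i\lambda_{b_i}.
\]
Summing over $b$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\textbf{Step 1: The upper bound.} Apply Proposition \ref{prop:vector} to the cells of $\mathcal P_l$. Here $\Lambda=\lb$ and $\Lambda'\to\lb$. Also $c_n(\nu_l)\to c_n(\nu)$, because $n!\,c_n(\nu)$ is the integral against $\nu^{\otimes n}$ of a continuous function, namely the product of the gaps between the order statistics. Lemma \ref{lem:discrete} now gives \eqref{eq:upper}.

\medskip\noindent\textbf{Step 2: A test set.} For the lower bound we may take $k=1$. Put $n=m+1$, and partition $\D$ into $2n$ Borel sets of equal $\lambda$-measure. For a part $A$, let $\nu_A$ be the image under $g$ of the restriction of $\lambda$ to $\D\setminus A$. Any $n$ points avoid at least $n$ parts, so $\sum_Ac_n(\nu_A)\ge n\,c_n(\nu)$. We can therefore fix a part $A$ with
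\begin{equation}\label{eq:A}
\lambda(A)=\frac{\lb}{2n},\qquad c_n(\nu_A)\ge\frac12c_n(\nu).
\end{equation}

\medskip\noindent\textbf{Step 3: A determinantal perturbation.} We use Lemma \ref{lem:perturb} with $T=5L$ and $n+1$ points, indexed by $0,\dots,n$. Let
\[
\mathcal X=\{x:\ x_0\in A,\ \ x_1,\dots,x_n\notin A,\ \ g(x_1)>\dots>g(x_n)\}.
\]
For $x\in\mathcal X$ and $s_0\in(2L,3L]$, put
\[
\tau=s_0+g(x_0),\qquad \gamma_i=\tau-g(x_i)\quad(1\le i\le n),\qquad \gamma_{n+1}=\gamma_n+L .
\]
Then $L<\gamma_1<\dots<\gamma_{n+1}\le5L$. The intervals $I_0=(0,L]$ and $I_i=(\gamma_i,\gamma_{i+1}]$ are disjoint and have length at most $L$. Define
\[
\phi_i=\one_{I_i}-\frac{|I_i|}{L}\one_{I_0},\qquad
\sigma(x,s)=\one\{2L<s_0\le3L\}\ \det\big[\phi_i(s_j)\big]_{i,j=1}^n .
\]
Each column of this matrix is zero, a standard basis vector, or the vector $-(|I_i|/L)_i$. A nonzero determinant has no repeated column, so it equals $\pm1$ or $\pm|I_i|/L$ for some $i$. Thus $|\sigma|\le1$.

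Let $\hat\phi_i(t)=\int_t^T\phi_i$. By multilinearity,
\begin{equation}\label{eq:det}
\int\det[\phi_i(s_j)]\prod_{j=1}^n\one\{s_j>t_j\}\,ds_1\cdots ds_n=\det[\hat\phi_i(t_j)].
\end{equation}
Suppose that $t_1,\dots,t_n$ take at most $m=n-1$ nonzero values. Then one of them is zero or two of them coincide. Since $\hat\phi_i(0)=0$, the determinant in \eqref{eq:det} vanishes in both cases. Integrating over $s_0>t_0$ gives $\hat\sigma=0$. The perturbed process therefore has order $m$.

\medskip\noindent\textbf{Step 4: The effect on the argmin.} Suppose that $\Phi\ne0$. The point $(x_0,s_0)$ has value $\tau\le4L$, and all points outside the window have larger values. So, up to a null set, $X^{(1)}\in A$ if and only if $s_j>\gamma_j$ for $j=1,\dots,n$.

The matrix $\hat\phi_i(\gamma_j)=|I_i|\,\one\{i\ge j\}$ is triangular, and its determinant is
\[
\prod_{i=1}^n|I_i|=L\prod_{i=1}^{n-1}\big(g(x_i)-g(x_{i+1})\big).
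\]
The integral over $s_0$ contributes another factor $L$. By \eqref{eq:janossy}, \eqref{eq:det} and \eqref{eq:A},
\[
\Prob(X^{(1)}\in A)-\Prob_0(X^{(1)}\in A)=e^{-5\kappa}\lambda(A)\,L^2c_n(\nu_A)\ge\frac{\kappa e^{-5\kappa}}{4n}\,L\,c_n(\nu).
\]
This is \eqref{eq:lower}.
\end{proof}

The same two constructions apply to minimum values.

\begin{prop}\label{prop:values}
Let $H>0$, let $h:\D\to[0,H]$ be Borel, and let $\nu^h$ be the image of $\lambda$ under $h$. For every $m\ge1$,
\[
He^{-2\lb H}c_{m+2}(\nu^h)\ \le\ \sup_{W\text{ of order }m}\Big|\Prob(W>h)-e^{-\int h\lambda}\Big|\ \le\ Hc_m(\nu^h).
\]
\end{prop}

\begin{proof}
Build the partitions $\mathcal P_l$ from $h$ instead of $g$. The probabilities of $\{W>h\}$ and $\{E_B>h_B\text{ for all }B\}$ differ by at most $\sum_B\Prob(|E_B-h_B|\le2^{-l})\le2^{1-l}\lb$. Lemma \ref{lem:bonf} with $h_0=0$ and $n=m$ gives the upper bound as $l\to\infty$.

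For the lower bound take $n=m+2$, $T=2H$ and $\mathcal X=\{h(x_1)<\dots<h(x_n)\}$. Put $\gamma_i=h(x_i)$, $\gamma_{n+1}=\gamma_n+H$, and $\sigma=\det[\one\{\gamma_i<s_j\le\gamma_{i+1}\}]\in\{0,\pm1\}$. Among $m+2$ entries with at most $m$ nonzero values, two coincide. So \eqref{eq:det} shows that Lemma \ref{lem:perturb} applies. The triangular determinant of Step 4 shows that $\Prob(W>h)$ increases by exactly $He^{-2\lb H}c_n(\nu^h)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:constant}}\label{ssec:krein}

Let $\theta_1\ge\theta_2\ge\dots\ge0$ be the eigenvalues of the integral operator on $L^2(\nu)$ with kernel $L+\min(u,v)$, padded with zeros if necessary. This kernel is the Green function of a string on $[-L,L]$ with mass distribution $\nu$, fixed at the left end and free at the right end.

We use the classical eigenvalue asymptotics of Krein \cite{Kre} and McKean and Ray \cite{MR}; see also \cite{BS}. For every finite measure $\nu$ on $[0,L]$,
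\begin{equation}\label{eq:weyl}
\lim_{j\to\infty}(\pi j)^2\theta_j=\ell^2,\qquad\text{where }\ \ell=\int_0^L\sqrt{\nu'(u)}\,du .
\end{equation}

Let $e_n$ be the coefficient of $z^n$ in $\prod_j(1+z\theta_j)$. For $u_1\le\dots\le u_n$,
\[
\det[L+\min(u_i,u_j)]=(L+u_1)\prod_{i=2}^n(u_i-u_{i-1}).
\]
Fredholm's formula expresses $n!\,e_n$ as the integral of this determinant against $\nu^{\otimes n}$. Hence $Lc_n(\nu)\le e_n\le2Lc_n(\nu)$.

We compare $e_n$ with the coefficients of
\[
\prod_{j\ge1}\Big(1+\frac{az}{\pi^2j^2}\Big)=\sum_{n\ge0}\frac{a^nz^n}{(2n+1)!}.
\]
If $a>\ell^2$, then $\theta_j\le a/(\pi j)^2$ for all but finitely many $j$. The exceptional indices cost a factor independent of $n$, so $e_n\le C_aa^n/(2n+1)!$. If $0<a<\ell^2$, all $\theta_j$ are positive, and the same comparison gives $e_n\ge C_a^{-1}a^n/(2n+1)!$. By Stirling's formula,
\[
n^2c_n(\nu)^{1/n}\to\frac{e^2\ell^2}{4}.
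\]
The quantity $m^2c_{m+j}(\nu)^{1/m}$ has the same limit for each fixed integer $j$. The limit in the corollary now follows from Theorem \ref{thm:rate}.

Finally, let $g$ be Lipschitz and nonconstant. Since $D$ is connected, $\nabla g\ne0$ on a set of positive measure. By the coarea formula, that set contributes a nonzero absolutely continuous part to $\nu$. Thus $\ell>0$. \qed

\subsection{Proof of Theorem \ref{thm:singular}}

\textbf{Step 1: One window.} Fix an even $n>m$ with $n\ge4$. Define $\Psi_2$ as before, with $\chi$ supported in $(-1/2,1/2)$. The function
\[
\delta\mapsto\int_{s_1<s_2+\delta}\partial_1\partial_2\Psi_2
\]
is continuous, and it is positive at zero by \eqref{eq:blocks}. So it is positive on some interval $[-\delta_0,\delta_0]$. Choose disjoint sets $A_1,\dots,A_n$ of positive measure such that $g$ varies by at most $\delta_0$ on their union.

Put $\mathcal X=A_1\times\dots\times A_n$, $w_j=j(L+1)$ and $T=w_{n/2+1}$. For small $\eta>0$ let
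\[
\sigma=\eta\,\partial_1\cdots\partial_n\prod_{j=1}^{n/2}\Psi_2(s_{2j-1}-w_j,\ s_{2j}-w_j).
\]
As in the proof of Theorem \ref{thm:threshold}, $\hat\sigma(x,t)\ne0$ only if $t$ has $n$ distinct nonzero entries. So Lemma \ref{lem:perturb} applies.

Call the window \emph{special} if it contains exactly $n$ points, one in each $A_i$, with $|s_i-w_{\lceil i/2\rceil}|<1/2$. Call it \emph{ordered} if, in addition, their values increase with $i$. In a special window the values lie in $(L,T)$, and the pairs $\{1,2\},\{3,4\},\dots$ are ranked in this order. The function $\Phi$ vanishes unless the window is special. By \eqref{eq:janossy} and the choice of $\delta_0$, the perturbation raises the probability of an ordered window by some $\beta>0$.

\medskip\noindent\textbf{Step 2: Infinitely many windows.} Fill the windows $\D\times(jT,(j+1)T]$, $j\ge0$, with independent shifted copies of the perturbed window. If $h$ takes at most $m$ nonzero values, so does $(h-jT)_+$. Hence \eqref{eq:void} holds window by window, and the resulting process has order $m$. It has no ties, because on finitely many windows its law is absolutely continuous with respect to $\Prob_0$.

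Since $\Phi$ has mean zero and vanishes off the special event, we can couple this process with $W_\lambda$, independently across windows, so that they have the same special windows and agree in all other windows. The points of a special window occupy $n$ consecutive ranks, which are the same for both processes.

Let $Z_k$ count the ranks $i\le k$ such that $X^{(i+j-1)}\in A_j$ for $j=1,\dots,n$. If such a run meets a special window, it coincides with that window. Indeed, a point of $A_j$ in a special window occupies position $j$ or the other position in the same pair. This excludes shifts by two or more, and a shift by one would place a point of $A_3$ in position 2 or a point of $A_2$ in position 3.

Thus the two values of $Z_k$ differ by the difference between the numbers of ordered windows reached by rank $k$. Almost surely, the number of all windows reached by rank $k$ is asymptotic to $k/(\lb T)$. By the law of large numbers, the two values of $Z_k/k$ differ by $\beta/(\lb T)+o(1)$.

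Under $\Prob_0$, the quantity $\limsup_kZ_k/k$ does not depend on any finite set of windows, so it is almost surely a constant. For the new process it is almost surely larger by $\beta/(\lb T)$. The two laws are therefore singular. The total variation distance between the laws of the first $k$ argmins increases to the distance between the laws of the whole sequences, which is one. \qed

\section{Computational example on $D=(0,1)$}\label{sec:example}

Let $\lambda\equiv1$. We first take $g\equiv0$ and apply Lemma \ref{lem:perturb} with
\[
T=1,\qquad \mathcal X=(0,\tfrac12)\times(\tfrac12,1),\qquad \sigma=\sin 2\pi(s_2-s_1).
\]
This kernel is antisymmetric and has mean zero in each variable, so it gives a process of order one. Its minimum over every closed set has the same law as for $W_\lambda$. Its argmin, however, is not uniform:
\[
\Prob\big(X^{(1)}<\tfrac12\big)=\frac12+\frac1{4e}\int_0^1(1-u)\sin2\pi u\,du=\frac12+\frac{1}{8\pi e}.
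\]

For $g(x)=x$, a Dirichlet integral gives $c_n(\nu)=1/(2n-1)!$. Theorem \ref{thm:rate} then reads
\[
\frac{e^{-5}}{4(m+1)\,(2m+1)!}\ \le\ \Delta_{m,k}\ \le\ \frac{e}{2\,(2m-2k-3)!},\qquad m\ge k+2 .
\]

The example of \cite{GMS} is the random function $\delta W_\lambda(x)+x^2$. Multiplying the noise by $\delta$ changes the rate to $1/\delta$, so $\nu'(u)=1/(2\delta\sqrt u)$ on $(0,1)$. By Corollary \ref{cor:constant}, for every fixed $k$,
\[
\Delta_{m,k}=\Big(\frac{2e^2+o(1)}{9\,\delta\,m^2}\Big)^m\qquad\text{as }m\to\infty .
\]

We finally return to finitely many servers, with $\lambda\equiv1$, $g(x)=x^2$ and $x_i=i/N$. Let $W$ be the process of order $m$ constructed in the proof of \eqref{eq:lower}. For each $N$ put
\[
\xi_i=\frac1N\min\Big\{W(x):\ \frac{i-1}{N}<x\le\frac iN\Big\},\qquad i=1,\dots,N .
\]
These are unit exponentials. Their minimum over any group of servers has exactly the law it would have under independence, and the minima over any $m$ disjoint groups are independent. By the argument of Lemma \ref{lem:discrete}, the argmin of \eqref{eq:servers} converges almost surely to that of $W+g$. Its limit law therefore differs from the law of the argmin of $W_\lambda+g$, and this happens for every fixed $m$.

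\end{document}
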